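# DELAYED UTILITY GATING TUNES THE LEARNING RATES OF RELU NETWORKS UNDER SLOW DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Utility gating was designed to protect useful weights. We show that, when delayed by one step, it also optimizes learning rates. We study online training of a ReLU network of any depth that starts at a slowly and randomly drifting optimum, nondegenerate up to neuron rescaling. The gate is that of UPGD-W with a constant normalizer, a long memory, and no injected noise. In the small-step limit, we prove that the gate moves the network along its rescaling symmetry. Each gated weight exerts a force proportional to the derivative of the tracking risk with respect to its effective learning rate. Suppose that exactly the drifting layer is gated, the gate is steep, and the other layers have small base rates. The effective rates then converge to an explicit equilibrium. For a scalar output layer, the resulting risk equals that of an oracle that tunes every output weight using its true drift and noise. For a regression model with one hidden layer, we compute the limiting risks of output-only, hidden-only, and full gating. The best placement reverses with the location of the drift. In a width-$M$ example, gating beats every choice of fixed layerwise rates and weight decay by a factor of $\sqrt{M/8}$.

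## 1 INTRODUCTION

A continual learner must follow a target that never settles. Steps that are too small lag behind the target, and steps that are too large amplify noise (Widrow et al., 1976). In a neural network, the right compromise differs across layers and units. It also depends on drift rates that the learner is never told.

Utility-based perturbed gradient descent with weight decay (UPGD-W) damps the updates of weights with a large running average of $-g_i\theta_i$ (Elsayed & Mahmood, 2024). Anonymous (2027) showed experimentally that the location of this gate matters. Gating only the output layer was best under label permutations, while gating the hidden layers helped under changing Gridworld dynamics. Their theory omits the running average and bounds a Fisher information. It leaves open how placement affects prediction loss, and what checkpoint displacement says about the right allocation of plasticity.

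We answer these questions for slow random drift. A ReLU network can change its own learning rates without changing its function: shrinking a unit's outgoing weights and enlarging its incoming weights makes the outgoing weights learn faster. The gate steers this motion. When a weight lags behind its target, successive gradients agree. The gate damps runs of growth and amplifies runs of shrinkage, so the weight shrinks and its effective rate rises. When noise dominates, successive gradients tend to oppose each other and the effect reverses. The two effects cancel at the optimal rate, provided that the gate does not see the gradient it multiplies.

**Contributions.** All results concern the small-step limit near a nondegenerate optimum, with a constant normalizer and no injected noise. First, we derive the limiting dynamics and prediction loss of the discrete algorithm, including its utility memory, for any depth and placement (Theorem 3.4). Second, we show that a steep delayed gate on the drifting weights finds the oracle rates whenever rescaling can produce them, if the remaining weights have small base rates (Theorem 3.6). Third, for one hidden layer, we compare all three placements exactly and separate gating from tuned layerwise SGD (Theorems 4.1 and 4.2). Earlier symmetry-based analyses obtain rates that respond to gradient magnitudes. To our knowledge, this is the first that obtains risk-optimal rates.

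Appendix C reviews the closest earlier work.

## 2 Background

Let $f(\cdot;\theta)$, $\theta\in\mathbb R^N$, be a feedforward ReLU network with a linear output layer. Biases are weights leaving a constant input. Products, quotients, and functions of vectors act coordinatewise. Set $B_{iv}=1$ if weight $i$ enters hidden unit $v$, $B_{iv}=-1$ if it leaves $v$, and $B_{iv}=0$ otherwise. The rescaling $T_s\theta=\exp(Bs)\,\theta$ preserves $f$. Backpropagated sample gradients satisfy

$$g(T_s\theta)=T_{-s}\,g(\theta),\qquad B^\top(\theta\, g(\theta))=0. \tag{1}$$

**Utility-Gated Updates.** Fix gains $\alpha_i>0$, a decay $\lambda\ge0$, a gated set $\mathcal G$, and a slope $\gamma\ge 0$. Put $\gamma_i=\gamma$ on $\mathcal G$ and $\gamma_i=0$ elsewhere. With one fresh sample per step and $m_0=0$, the algorithm is

$$
\begin{aligned}
u_n&=-g_n\theta_n, & m_{n+1}&=(1-\mu)m_n+\eta u_n,\\
a_{n,i}&=1-\tanh(\gamma_i m_{n+\kappa,i}), & \theta_{n+1}&=(1-\lambda\eta^2)\theta_n-\eta\,\alpha\, a_n g_n .
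\end{aligned}\tag{2}
$$

The running utility average is $\mu m/\eta$, and $a$ is twice the UPGD-W sigmoid gate with normalizer $\mu/(2\gamma\eta)$. We have replaced the global-maximum normalizer by a constant and omitted bias correction and injected noise. UPGD-W updates the average before using it, which is $\kappa=1$. The *delayed* gate swaps these operations, which is $\kappa=0$.

**Layer-Selective Variants.** Output-only, hidden-only, and full gating take $\mathcal G$ to be the last layer, the other layers, and all layers. Every weight is trained in each variant.

**Effective Gains.** If the learner sits at a rescaling $T_s\vartheta$ of a target $\vartheta$, then its step size in the coordinates of $\vartheta$ is $\eta A$, where

$$A=\alpha\exp(-2Bs).$$

The *balance* of $\theta$ is $b=B^\top(\theta^2/2\alpha)$. Each $b$ belongs to exactly one rescaling $\Theta(b,\vartheta)$ of $\vartheta$ (Lemma A.1), so $A$ is a function of $(b,\vartheta)$. The product of the $A_i$ along an input–output path does not depend on $s$. Tuning one layer therefore requires another layer to absorb the change.

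## 3 Theoretical Framework

We let $\eta\to0$ with $\eta^2\ll\mu\ll\eta$ and measure time by $t=n\eta^2$. The utility memory is thus longer than the time needed to correct an error, and shorter than the time over which the target changes substantially.

### 3.1 Tracking Risk

Each target $\vartheta$ has a data distribution. Let $\mathcal L(\theta;\vartheta)$ be the expected loss of $\theta$ minus that of $\vartheta$.

**Assumption 3.1 (Regular Targets).** On a compact set $\mathcal K$ of targets, every hidden unit has a nonzero incoming weight and a nonzero outgoing weight. Sample gradients are uniformly bounded on bounded sets of $\theta$. There are continuous $H(\vartheta)\succeq0$ and $\Sigma_i(\vartheta)$ such that, at $\theta=\vartheta+e$ and uniformly on $\mathcal K$ as $e\to0$,

$$\mathcal L=\tfrac12e^\top He+o(|e|^2),\qquad \mathbb Eg=He+o(|e|),\qquad \mathbb Eg_i^2=\Sigma_i+o(1).$$

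The kernel of $H$ consists exactly of the rescaling directions $\vartheta\,B\sigma$.

Lemma A.2 verifies these expansions for ReLU teachers with squared or logistic loss.

**Assumption 3.2 (Slow Drift).** Given the past, the increment $\xi_n=\vartheta_{n+1}-\vartheta_n$ is independent of the current sample. While $\vartheta_n\in\mathcal K$,

$$|\xi_n|=o(1),\qquad \mathbb E_n\xi_n=O(\eta^2),\qquad \mathbb E_n\xi_n\xi_n^\top=\eta^2\big(Q(\vartheta_n)+o(1)\big).$$

The bounds are deterministic and $Q$ is continuous. The learner starts at $\theta_0=T_{s_0}\vartheta_0$, with $s_0$ and $\vartheta_0\in\mathcal K$ fixed.

This covers random walks, mean reversion, and rare small jumps. We fix a horizon $T$ and let $T_\eta$ be the earlier of $\eta^2\lfloor T/\eta^2\rfloor$ and the exit time from $\mathcal K$. Write $\vartheta(t)=\vartheta_{\lfloor t/\eta^2\rfloor}$ and $\mathcal L_n=\mathcal L(\theta_n;\vartheta_n)$.

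For a target increment $\xi$, let $\xi^A$ be the vector of the form $\xi+\vartheta\,B\sigma$ that minimizes $\sum_i(\xi^A_i)^2/A_i$. It is the cheapest weight change that follows the target. Taking $\mathbb E\xi\xi^\top=Q$, define

$$S_i=A_i^2\Sigma_i,\qquad D_i=\mathbb E(\xi_i^A)^2,\qquad R(A,\vartheta)=\frac14\sum_i\frac{S_i+D_i}{A_i}. \tag{3}$$

In the target's coordinates and in units of $\eta^2$, $S_i$ is the mean squared size of one update. The quantity $D_i$ is the mean squared displacement per step seen between widely spaced checkpoints.

**Proposition 3.3.** *The function $R$ is convex in $A$, and*

$$\frac{\partial R}{\partial A_i}=\frac{S_i-D_i}{4A_i^2}. \tag{4}$$

*Proof.* The map $(y,A_i)\mapsto y^2/A_i$ is jointly convex, and minimizing over $\sigma$ preserves convexity. The minimizer is unique and smooth, so the envelope theorem gives (4). □

A gain is therefore too small exactly when checkpoint displacement exceeds what independent steps would produce. The next theorem shows that $R$ is the prediction risk, and that the gate performs this comparison by itself.

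### 3.2 Continuous-Time Dynamics

**Theorem 3.4 (Utility Gating as a Risk Gradient).** *Let Assumptions 3.1 and 3.2 hold, and fix $\alpha,\lambda,\gamma,\mathcal G,\kappa$. Starting from the balance of $\theta_0$, let $b(t)$ solve*

$$\dot b=B^\top F-2\lambda b,\qquad F_i=\frac{\gamma_i\vartheta_i^2}{2A_i^2}\big[(1-2\kappa)S_i-D_i\big]+\frac{S_i}{2A_i}, \tag{5}$$

*with all quantities evaluated at $(b(t),\vartheta(t))$. Fix $K$. On the event that $|b(t)|\le K$ on $[0,T_\eta]$,*

$$\big|\theta_n-\Theta(b(t),\vartheta_n)\big|+\Big|\,\eta\sum_{k<n}\mathcal L_k-\int_0^tR(A(t'),\vartheta(t'))\,dt'\Big|\longrightarrow0$$

*in probability, uniformly over $t=n\eta^2\le T_\eta$.*

The average excess loss per step is thus $\eta R$ to leading order. For the delayed gate, (4) turns the force into

$$F_i=2\gamma_i\vartheta_i^2\,\frac{\partial R}{\partial A_i}+\tfrac12A_i\Sigma_i. \tag{6}$$

The second term is present in ordinary SGD and does not involve $Q$. For $\kappa=1$, the bracket in (5) is $-(S_i+D_i)$, which cannot change sign.

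**Takeaway 1.** In this limit, a delayed utility gate supplies the exact derivative of prediction risk with respect to each gated learning rate, weighted by the squared weight. The scales of the units play the role of the step-size parameters.

### 3.3 Optimal Allocation under Environmental Drift

**Assumption 3.5 (Matched Placement).** The following hold on $\mathcal K$.

1. The ungated coordinates of the target are constant, and $Q$ is supported on $\mathcal G$. For $i\in\mathcal G$, both $Q_{ii}$ and $\Sigma_i$ are positive.
2. If $\vartheta_i(Bs)_i=0$ for all $i\notin\mathcal G$, then $s=0$.
3. If $\vartheta_i(Bs)_i=0$ for all $i\in\mathcal G$, then $(Bs)_i=0$ for all $i\in\mathcal G$.

In a layered network, conditions 2 and 3 hold automatically when $\mathcal G$ is the first or last layer. They also hold for any other single layer with nonzero weights. Both facts follow by tracing nonzero weights to the input or output.

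Consider an oracle that knows $Q$ and $\Sigma$, sends the other gains to zero, and tunes each drifting weight separately at every time. By (3), its gains and risk are

$$A_i^*=\sqrt{Q_{ii}/\Sigma_i},\qquad R^*=\tfrac12\sum_{i\in\mathcal G}\sqrt{Q_{ii}\Sigma_i}.$$

Our learner knows neither quantity. Its base gains depend on a small parameter $\epsilon$, and we write $\Gamma=\gamma\epsilon$. We say that it has *limiting risk* $R^\circ$ if, for all $t_0,\delta>0$, the following holds whenever $\epsilon$ is small enough and $\Gamma$ is large enough. For all sufficiently small $\eta$, with probability at least $1-\delta$,

$$\Big|\,\eta\sum_{t_0\le n\eta^2<t}\mathcal L_n-\int_{t_0}^tR^\circ(\vartheta(t'))\,dt'\Big|\le\delta\qquad\text{for all }t\in[t_0,T_\eta].$$

The limiting risk is infinite if, in the same sense, $\eta\sum\mathcal L_n\ge C(t-t_0)-\delta$ for every fixed $C$.

**Theorem 3.6 (Self-Tuning of the Gated Weights).** *Let Assumptions 3.1, 3.2, and 3.5 hold. Take $\kappa=0$, with $\alpha_i=1$ on $\mathcal G$ and $\alpha_i=\epsilon$ elsewhere. Fix any $\lambda$ and $s_0$. Among the attainable gains $(\exp(-2(Bs)_i))_{i\in\mathcal G}$, there is a unique minimizer $A^\circ(\vartheta)$ of*

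$$W_\vartheta=\frac14\sum_{i\in\mathcal G}\vartheta_i^2\Big(\frac{Q_{ii}}{2A_i^2}+\Sigma_i\log A_i\Big).$$

*The limiting risk is $R^\circ=\frac14\sum_{i\in\mathcal G}(A_i^\circ\Sigma_i+Q_{ii}/A_i^\circ)$. If $A^*$ is attainable, then $A^\circ=A^*$ and $R^\circ=R^*$.*

**Corollary 3.7 (Output-Only and First-Layer Gating).** *In Theorem 3.6, let $\mathcal G$ be the first layer, or a bias-free output layer, of a layered network. Group the gated weights by the hidden unit they touch. If the $A_i^*$ within each group differ by a factor of at most $\chi$, then*

$$R^\circ\le\tfrac12(\chi+\chi^{-1})R^*.$$

*In particular, output-only gating of a scalar-output network attains $R^*$, whatever its depth and whatever the correlations among features or drifts.*

*Proof.* Each group shares one freely attainable gain. Minimizing $W_\vartheta$ gives $(A^\circ)^2=\sum\vartheta_i^2Q_{ii}/\sum\vartheta_i^2\Sigma_i$, a weighted mean of the group's $(A_i^*)^2$. Weight $i$ contributes $\frac14\sqrt{Q_{ii}\Sigma_i}\,(A^\circ/A_i^*+A_i^*/A^\circ)$, which gives the bound. With a scalar output, each group has one member. □

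**Takeaway 2.** When the placement matches the drift, the gate tunes the drifting weights and the ungated layers absorb the rescaling. A single set of hyperparameters tunes all units, even as their optimal rates change.

## 4 Comparison of Gating Placements

### 4.1 Setup

Let $f(x)=\sum_{j=1}^Mw_j(v_j^\top x)_+$ with $x\in\mathbb R^d$ and $d\ge2$. We use the loss $\frac12(f-y)^2$. Labels are the teacher's output plus independent, bounded, centered noise of variance 2. Inputs are bounded and have a symmetric density that is positive near the origin. Their covariance $C_x$ has unit diagonal.

On $\mathcal K$, the teacher's $w_j$ are nonzero and its $v_j$ are pairwise nonparallel unit vectors. Lemma A.2 then gives Assumption 3.1. Under Assumption 3.2, let the increment of $w_jv_j$ have covariance rate

$$q_j\,v_jv_j^\top\quad\text{(head drift)}\qquad\text{or}\qquad q_jI\quad\text{(representation drift)},$$

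with constants $q_j>0$. Define $c_j=v_j^\top C_xv_j$ and $\zeta_j=\sum_iv_{ji}^4$. All placements start from $\theta_0=\vartheta_0$ and use the same gain $\sqrt\epsilon$ in both layers.

### 4.2 Results

**Theorem 4.1 (Placement Reversal).** *In this setup, suppose that $c_j>1$ on $\mathcal K$ for every $j$, and fix $\lambda$. With the delayed gate, the limiting risk is the sum over units of the entries below, where $\chi^2=(1-\zeta)c/(c-1)$.*

| | Output-only | Full | Hidden-only |
|---|---|---|---|
| Head drift | $\frac12\sqrt{qc}$ | $\frac14\sqrt{qc}\,(\chi+\chi^{-1})$ | $\frac14\sqrt q\,(d\sqrt\zeta+1/\sqrt\zeta)$ |
| Representation drift | $\infty$ | $\infty$ | $\frac12d\sqrt q$ |

*The top-left and bottom-right entries equal the infimum of $R$ over all per-weight gains in both layers. With $\kappa=1$, output-only gating has infinite limiting risk under head drift.*

The condition $c_j>1$ says that each unit reads a direction of above-average input variance. Under head drift, hidden-only gating loses a factor of at least $\sqrt{d/c}$. When $1\ll c\ll d$ and $\zeta\ll1$, full gating is close to output-only gating and hidden-only gating is far behind. This is the ordering that Anonymous (2027) observed under label permutations, although those experiments lie outside our assumptions.

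**Theorem 4.2 (Separation from Layerwise Tuning).** *In the same setup, take $C_x=I$ and head drift with $q_1=1$ and $q_j=M^{-2}$ for $j>1$. Let the $w_j$ start equal and lie in $[1,1+2/(d+1)]$ on $\mathcal K$. Delayed output-only gating has limiting risk below $1$. Without gating, for every pair of fixed positive layer gains and every $\lambda\ge0$, the risk rate in Theorem 3.4 is at least $\sqrt{M/8}$ at all times.*

## 5 Conclusion

Under slow random drift, a delayed utility gate with a constant normalizer acts as a step-size optimizer. It compares each weight's recent displacement with the size of its individual steps, and rescaling turns that comparison into a change of learning rate. This explains, within our model, why the gate should sit where the drift occurs and why some layer should remain ungated. It also suggests a simple experiment: read the utility average before updating it.

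## A Notation and Setup

The existence and uniqueness in the first lemma are known (Leroy et al., 2026, Theorem 1). We include the short argument because we reuse its potential.

**Lemma A.1.** *Suppose that every hidden unit of $\vartheta$ has a nonzero incoming and a nonzero outgoing weight. Each $b$ is the balance of a unique $\Theta(b,\vartheta)=T_s\vartheta$. This map is smooth, and $\partial_\vartheta\Theta\,\xi=T_s\xi^A$.*

*Proof.* The balance of $T_s\vartheta$ is the gradient of

$$\Phi(s)=\tfrac14\sum_i\vartheta_i^2\exp(2(Bs)_i)/\alpha_i.$$

Every hidden unit $v$ lies on an input–output path of nonzero weights. Along that path, the numbers $(Bs)_i$ sum to $s_v$ before $v$ and to $-s_v$ after it. One of them is therefore at least $|s_v|/N$. Hence $\Phi$ is superlinear and has a positive definite Hessian, so $\nabla\Phi$ is a bijection with a smooth inverse, jointly in $\vartheta$.

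Differentiating at fixed $b$ gives $d\Theta=T_s(\xi+\vartheta B\sigma)$ with $B^\top\big(\vartheta(\xi+\vartheta B\sigma)/A\big)=0$. This is the normal equation defining $\xi^A$. □

**Lemma A.2.** *Let inputs have a fixed bounded law, and suppose that for each $\vartheta\in\mathcal K$ no preactivation vanishes, almost surely. Let the loss be $\Lambda(f)-y^\top f$ up to terms independent of $f$, with $\Lambda$ smooth and $\nabla^2\Lambda\succ0$. Let $y$ be bounded, with conditional mean $\nabla\Lambda(f(x;\vartheta))$ and conditional covariance continuous in $f(x;\vartheta)$. Then the expansions in Assumption 3.1 hold with $H=\mathbb E[\partial_\theta f^\top\nabla^2\Lambda\,\partial_\theta f]$. In Section 4, the kernel condition holds as well.*

*Proof.* The excess loss is the expected Bregman divergence of $\Lambda$ between the two outputs, and

$$\mathbb Eg=\mathbb E\big[\partial_\theta f^\top\big(\nabla\Lambda(f(x;\theta))-\nabla\Lambda(f(x;\vartheta))\big)\big].$$

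Take any sequences $\vartheta_k\to\vartheta$ in $\mathcal K$ and $e_k\to0$. For almost every $x$, the network is smooth near $\vartheta$, so the three normalized remainders tend to zero pointwise. They are bounded because $f$ is locally Lipschitz in $\theta$, uniformly in $x$. Dominated convergence and compactness give the uniform expansions and the continuity of $H$ and $\Sigma$.

In Section 4, a null direction $(\dot w,\dot v)$ satisfies

$$\sum_j\mathbf 1\{v_j^\top x>0\}\,(\dot w_jv_j+w_j\dot v_j)^\top x=0$$

for almost every $x$ near the origin. Comparing two cells separated only by the $j$th hyperplane gives $\dot w_jv_j+w_j\dot v_j=0$. This is a rescaling direction. □

## B Full Proofs

### B.1 Proof of Theorem 3.4

Write $h=\eta^2$ and $\Delta X_n=X_{n+1}-X_n$. Let $\psi_i(m)=\tanh(\gamma_im_i)$, and let $\Psi_i$ be its antiderivative vanishing at zero. Define

$$\omega_n=\theta_n^2/2\alpha,\qquad b_n=B^\top\omega_n,\qquad e_n=\theta_n-\Theta(b_n,\vartheta_n).$$

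Let $\nu$ be the first $n$ for which $nh=T_\eta$, or $|b_n|>K+1$, or $|e_n|+|m_n|>\delta_0$. The small constant $\delta_0\le1$ is chosen in Step 4. All one-step estimates concern $n<\nu$ and have deterministic constants independent of $\delta_0$.

The symbol $\varepsilon_n$ denotes any quantity bounded by $\varpi(|e_n|+|m_n|)+o(1)$, for a deterministic function with $\varpi(0+)=0$. We evaluate $A,S,D,R$ at $(b_n,\vartheta_n)$ and omit time indices when possible.

**Step 1: The balance.** Since $\mu=o(\eta)$, we have $\Delta m=\eta u-\mu m=O(\eta)$ and $(\Delta m)^2=hu^2+o(h)$. Taylor expansion of (2) gives

$$
\begin{aligned}
\Delta\omega&=\eta u-\eta u\psi(m)-\kappa h\psi'(m)u^2+\tfrac h2\alpha a^2g^2-2\lambda h\omega+o(h),\\
\Delta\Psi(m)&=\eta u\psi(m)-\mu m\psi(m)+\tfrac h2\psi'(m)u^2+o(h).
\end{aligned}
$$

Adding these cancels the product of the gate and the utility:

$$\Delta(\omega+\Psi(m))=\eta u-\mu m\psi(m)+hJ_n. \tag{7}$$

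Here $J_n$ is bounded. By (1) and Assumption 3.1,

$$\mathbb E_nJ_{n,i}=(\tfrac12-\kappa)\gamma_i\vartheta_i^2\Sigma_i+\tfrac12A_i\Sigma_i-2\lambda\omega_i+\varepsilon_n. \tag{8}$$

Set $\tilde b=b+B^\top\Psi(m)=b+O(|m|^2)$. Because $B^\top u=0$,

$$\Delta\tilde b=B^\top\big(-\mu m\psi(m)+hJ_n\big),\qquad \Delta b=-\eta B^\top(\psi(m)u)+O(h). \tag{9}$$

**Step 2: The tracking error.** The points $\theta$ and $\Theta$ have equal balance, so $B^\top(\Theta e/\alpha)=O(|e|^2)$. Thus $T_{-s}e$ lies within $O(|e|^2)$ of the complement of $\ker H$ that is orthogonal in the metric $1/A$. For small $e$, compactness and (1) give

$$\mathcal L_n\asymp|e|^2,\qquad \mathbb E_ng=O(|e|),\qquad e^\top\mathbb E_ng=2\mathcal L_n(1+\varepsilon_n).$$

By (9) and Lemma A.1,

$$\Delta e=-\eta\,\alpha g+\eta M_ng-T_s\xi^A+O(h+|\xi|^2),$$

where $M_n$ is a matrix of norm $O(|m|)$ determined by the past. Put $V=\frac12\sum_ie_i^2/\alpha_i$. The sample and $\xi$ are conditionally independent, $\mathbb E_n\xi=O(h)$, and $\mathbb E_n|\xi|^4=o(h)$. Expanding the square yields

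$$\mathbb E_n\Delta V=-2\eta\mathcal L_n(1+\varepsilon_n)+2hR+h\varepsilon_n. \tag{10}$$

**Step 3: The utility memory measures displacement.** Let $\Omega(b,\vartheta)=\Theta(b,\vartheta)^2/2\alpha$, and define

$$z=m-\Psi(m)-\omega+\Omega(\tilde b,\vartheta)=m+O(|e|+|m|^2).$$

By (7), the term $\eta u$ cancels in $\Delta z$. Using (9) to expand $\Omega$, we obtain

$$\Delta z=-\mu m+\partial_\vartheta\Omega(\tilde b,\vartheta)\,\xi+O(\mu|m|^2+h+|\xi|^2).$$

Lemma A.1 gives $\partial_\vartheta\Omega(b,\vartheta)\,\xi=\vartheta\xi^A/A$. Since $\mu^2=o(h)$, it follows that

$$\mathbb E_n\Delta(\tfrac12z_i^2)=-\mu m_i^2+\frac h2\,\frac{\vartheta_i^2D_i}{A_i^2}+O(\mu|m||e|+\mu|m|^3)+h\varepsilon_n. \tag{11}$$

**Step 4: A priori bounds.** Let $U=V+\frac12|z|^2$, so that $U_0=0$. Choose $\delta_0$ small enough that $U\asymp|e|^2+|m|^2$ and the relative errors in (10) and (11) can be absorbed. Young's inequality and $\mu=o(\eta)$ give, for small $\eta$,

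$$\mathbb E_n\Delta U\le-c(\eta|e|^2+\mu|m|^2)+Ch.$$

Summing over at most $T/h$ steps gives

$$\mathbb E\sum_{n<\nu}\big(\eta|e_n|^2+\mu|m_n|^2\big)\le C,\qquad \mathbb E\sum_{n<\nu}hU_n\le Ch/\mu\to0. \tag{12}$$

The increments of $e$ and $z$ are $o(1)$ and have conditional second moments $O(h)$. Consequently, the increments of $V$, $z_i^2$, and $U$ have conditional second moments at most $ChU+o(h)$. By (12) and Doob's inequality, the martingale parts of $V$ and $z_i^2$ tend to zero uniformly in probability.

Moreover,

$$\mathbb E_n\Delta(U^2)=2U\,\mathbb E_n\Delta U+\mathbb E_n(\Delta U)^2\le ChU+o(h).$$

Stop at $\nu$, or earlier when $U$ first exceeds a fixed positive level. Then (12) and Markov's inequality show that $\max_{n\le\nu}U_n\to0$ in probability. In particular, $e_n$, $m_n$, and $\varepsilon_n$ tend to zero uniformly in probability.

**Step 5: The limit.** By (12) and Cauchy–Schwarz, $\sum\mu|m||e|=O_P(\sqrt{\mu/\eta})$. Also $\sum\mu|m|^3=o_P(1)$. Summing (10) and (11) therefore gives, uniformly in $n\le\nu$,

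$$\eta\sum_{k<n}\mathcal L_k=h\sum_{k<n}R+o_P(1),\qquad \mu\sum_{k<n}m_{k,i}^2=\frac h2\sum_{k<n}\frac{\vartheta_i^2D_i}{A_i^2}+o_P(1). \tag{13}$$

Now sum the first identity in (9). We have $m_i\psi_i(m)=\gamma_im_i^2(1+O(|m|^2))$, and the martingale part of $h\sum J_k$ has variance $O(h)$. Equations (8) and (13) give

$$b_n=b_0+h\sum_{k<n}(B^\top F-2\lambda b_k)+o_P(1).$$

The right side of (5) is locally Lipschitz in $b$, uniformly on $\mathcal K$. On the event in the theorem, Grönwall's inequality gives $\max_{n\le\nu}|b_n-b(nh)|=o_P(1)$. Hence the probability that this event holds and $\nu h<T_\eta$ tends to zero. The bound on $e_n$ and the first identity in (13) complete the proof. □

### B.2 Proof of Theorem 3.6

**The target varies slowly.** We use the martingale inequality (Hall & Heyde, 1980, Theorem 2.11)

$$\mathbb E\max_n|X_n|^4\le C\Big(\mathbb E\Big[\sum_n\mathbb E_n|\Delta X_n|^2\Big]^2+\sum_n\mathbb E|\Delta X_n|^4\Big),\qquad X_0=0.$$

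On a time window of length $\ell$, it bounds the fourth moment of the target's largest excursion by $C(\ell^2+o(1))$. Divide $[0,T_\eta)$ into such windows. By a union bound, the probability that the target moves more than a prescribed distance within some window is $O(\ell)+o(1)$.

**Convexity.** As a function of $s$,

$$W_\vartheta(s)=\sum_{i\in\mathcal G}\vartheta_i^2\big[\tfrac18Q_{ii}\exp(4(Bs)_i)-\tfrac12\Sigma_i(Bs)_i\big].$$

Let $B_{\mathcal G}$ consist of the gated rows of $B$. By condition 3, $W_\vartheta$ is strictly convex and coercive in $B_{\mathcal G}s$, with coercivity uniform on $\mathcal K$. Thus $A^\circ$ is unique and continuous in $\vartheta$. Each summand is minimized at $A_i^*$, which proves the theorem's last sentence once the risk formula is established. Put $\overline W_\vartheta=W_\vartheta-\min W_\vartheta$.

**A compact region.** Split the potential of Lemma A.1 as $\Phi=\Phi_0/\epsilon+\Phi_1$, where $\Phi_1$ contains the gated terms. The function $\Phi_0$ does not depend on time, and condition 2 gives $\nabla^2\Phi_0\succ0$. Let $P$ project orthogonally onto $\ker B_{\mathcal G}$. Define

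$$\mathcal C=\Big\{s:\ |P\nabla\Phi_0(s)|\le|P\nabla\Phi_0(s_0)|+1,\quad\min_{\vartheta\in\mathcal K}\overline W_\vartheta(s)\le\overline W_{\vartheta_0}(s_0)+2\Big\}.$$

This set is closed. On it, $s-Ps$ and $\Phi_1$ are bounded, and convexity gives

$$\Phi_0(s)\le\Phi_0(s-Ps)+\langle P\nabla\Phi_0(s),s\rangle\le C(1+|s|).$$

Since $\Phi_0+\Phi_1$ is superlinear, $\mathcal C$ is compact.

**Reduction to a gradient flow.** Define $\hat s(t)$ by $\nabla\Phi_0(\hat s)=\epsilon b(t)$. Then $\hat s(0)=s_0+O(\epsilon)$. While $\hat s\in\mathcal C$, the implicit function theorem shows that the actual rescaling is $s=\hat s+O(\epsilon)$.

Off $\mathcal G$, we have $A_i\asymp\epsilon$ and $\xi_i=0$. Condition 2 and the normal equation for $\xi^A$ therefore give $\sigma=O(\epsilon|\xi|)$. Hence $D_i=Q_{ii}+O(\epsilon)$ on $\mathcal G$ and $D_i=O(\epsilon^2)$ elsewhere. It follows that

$$R=\tfrac14\sum_{i\in\mathcal G}(A_i\Sigma_i+Q_{ii}/A_i)+O(\epsilon). \tag{14}$$

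Multiplying (5) by $\epsilon$ gives

$$\nabla^2\Phi_0(\hat s)\,\dot{\hat s}=-\Gamma\big[\nabla W_{\vartheta(t)}(\hat s)+O(\epsilon+1/\Gamma)\big].$$

The projection $P$ annihilates the gate term in (5) exactly, so

$$\tfrac{d}{dt}P\nabla\Phi_0(\hat s)=-2\lambda P\nabla\Phi_0(\hat s)+O(\epsilon).$$

For small $\epsilon$, the first constraint in $\mathcal C$ thus remains strict up to time $T$.

**Convergence.** Fix $\delta<1/3$. By compactness, there is $c>0$ with the following property. For $s\in\mathcal C$ and sufficiently close $\vartheta,\vartheta'\in\mathcal K$, we have $|\overline W_\vartheta(s)-\overline W_{\vartheta'}(s)|\le\delta$, and

$$\overline W_{\vartheta'}(s)\ge\delta\quad\Longrightarrow\quad\nabla W_{\vartheta'}^\top(\nabla^2\Phi_0)^{-1}\nabla W_\vartheta\ge2c.$$

Choose $\ell\le t_0$ so that, with probability at least $1-\delta$ for small $\eta$, the target stays this close to its initial value $\vartheta'$ in every window. Take $\epsilon$ small and $\Gamma$ large. Within a window, $\overline W_{\vartheta'}(\hat s)$ then decreases at rate at least $c\Gamma$ whenever it exceeds $\delta$.

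For large $\Gamma$, it is at most $\delta$ at the end of the first window. By induction, in each later window it starts and stays below $2\delta$, and is at most $\delta$ at the end. Thus $\hat s$ never leaves $\mathcal C$, and $\overline W_{\vartheta(t)}(\hat s(t))\le3\delta$ for $t\ge t_0$.

Since $\delta$ is arbitrary, the gated gains approach $A^\circ(\vartheta(t))$ uniformly. Also $|b|\le\max_{\mathcal C}|\nabla\Phi_0|/\epsilon$, so Theorem 3.4 applies. Equation (14) gives the limiting risk. □

### B.3 Proof of Theorem 4.1

**Reduction to one dimension.** The units decouple in (5), so we drop $j$. Input symmetry gives $\Sigma_w=c$ and $\Sigma_{v_i}=w^2$. Write

$$p=A_w,\qquad r=w^2A_v,\qquad k=p+r,\qquad\tau=p-r.$$

Let $\epsilon$ be the product of the two layer gains. Then

$$pr=\epsilon w^2,\qquad \tau=2\epsilon b,\qquad k=\sqrt{\tau^2+4\epsilon w^2}.$$

Set $q_\perp=0$ for head drift and $q_\perp=q$ for representation drift. The cheapest way to follow a change of $wv$ splits its radial part between the head and hidden layer in the ratio $p:r$. The hidden layer takes the whole tangential part. Therefore

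$$\frac{D_w}{A_w}=\frac{qp}{k^2},\qquad\frac{D_{v_i}}{A_v}=\frac{v_i^2qr}{k^2}+\frac{(1-v_i^2)q_\perp}{r}.$$

Substituting into (3) and (5), with $\kappa=0$, gives

$$R=\tfrac14\big[cp+dr+q/k+(d-1)q_\perp/r\big], \tag{15}$$

$$\dot\tau=\Gamma w^2G+\epsilon(dr-cp)-2\lambda\tau, \tag{16}$$

$$G=\mathbf 1_{\rm out}\Big(\frac q{k^2}-c\Big)+\mathbf 1_{\rm hid}\Big(1-\frac{\zeta q}{k^2}-\frac{(1-\zeta)q_\perp}{r^2}\Big).$$

The indicators record which layers are gated. Initially $\tau=O(\sqrt\epsilon)$. Note that $c>1$ implies $\zeta<1$.

**Cases with an equilibrium.** As $\epsilon\to0$, the stable root $\tau^\circ$ of $G$ is:

- $\sqrt{q/c}$ for output-only gating, under either drift;
- $\chi\sqrt{q/c}$ for full gating under head drift;
- $-\sqrt{\zeta q}$ for hidden-only gating under head drift;
- $-\sqrt q$ for hidden-only gating under representation drift.

Suppose $\tau^\circ>0$, and let $I=[-\frac12\min_{\mathcal K}\tau^\circ,\ \max_{\mathcal K}\tau^\circ+1]$. Use the mirror image when $\tau^\circ<0$. We have $|\tau|\le k\le|\tau|+O(\sqrt\epsilon)$, and $-\tau\le r\le k$. Hence, for small $\epsilon$, $G$ has the sign of $\tau^\circ-\tau$ and is bounded away from zero wherever $\tau\in I$ and $|\tau-\tau^\circ|\ge\delta$.

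The other terms of (16) are bounded on $I$. For large $\Gamma$, the solution therefore stays in $I$ and approaches $\tau^\circ$ at speed at least a constant times $\Gamma$. The window argument of Appendix B.2 gives $\tau-\tau^\circ(\vartheta(t))\to0$ uniformly after $t_0$. Thus $p$ and $r$ approach the positive and negative parts of $\tau^\circ$.

Substitution in (15) and Theorem 3.4 give five of the six entries. For output-only gating under representation drift, $r\to0$ makes the last term of (15) diverge. The output-only entries did not use $c>1$.

**Cases without an equilibrium.** For full gating under representation drift, $r\le k$ gives $G\le-(c-1)$. For output-only gating with $\kappa=1$, equation (5) gives $G=q/k^2+c\ge c$.

In both cases, the remaining terms of (16) are $O(1+|\tau|)$. So $|\tau|$ passes any fixed level in time $O(1/\Gamma)$ and stays beyond it. Since $R\ge|\tau|/4$, the risk diverges. Theorem 3.4 applies for each fixed $\epsilon$ and $\Gamma$, because $G$ is bounded once $|\tau|\ge1$ in the direction of motion.

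**Optimality over per-weight gains.** Give $w$ the gain $p$ and $v_i$ the gain $r_i/w^2$. Set $Z=\operatorname{diag}(r_i)+pvv^\top$, and let $Q'$ be the covariance rate of $wv$. The minimum-norm formula turns (3) into

$$4R=cp+\textstyle\sum_ir_i+\operatorname{tr}(Z^{-1}Q').$$

For $Q'=qI$, the condition $c>1$ gives $4R\ge\operatorname{tr}Z+q\operatorname{tr}Z^{-1}\ge2d\sqrt q$.

For $Q'=qvv^\top$, apply Cauchy–Schwarz with a sign vector of $v$. Since $c\le\|v\|_1^2$,

$$v^\top Z^{-1}v\ge\frac{\|v\|_1^2}{\sum_ir_i+p\|v\|_1^2}\ge\frac{c}{cp+\sum_ir_i}.$$

Hence $4R\ge2\sqrt{qc}$. Both bounds match the table. □

### B.4 Proof of Theorem 4.2

Here $c_j=1$. By Appendix B.3, output-only gating has limiting risk $\frac12\sum_j\sqrt{q_j}<1$.

Without gating, (16) holds for arbitrary layer gains and reads

$$\dot\tau_j=\tfrac\epsilon2\big[(d-1)k_j-(d+1)\tau_j\big]-2\lambda\tau_j.$$

The right side grows at most linearly, so Theorem 3.4 applies. Let $y=|\tau_j-\tau_1|$ and $\varrho=2/(d+1)$. The formula for $k$ gives $|k_j-k_1|\le y+2\sqrt\epsilon\,\varrho$. Therefore, almost everywhere,

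$$\dot y\le\epsilon\big[(d-1)\sqrt\epsilon\,\varrho-y\big].$$

Since $y(0)=0$, we obtain $y\le(d-1)\sqrt\epsilon\,\varrho$ and

$$|k_j-k_1|\le2\sqrt\epsilon\le k_j.$$

Thus $k_j\ge k_1/2$ for every $j$. By (15), the total risk rate is at least $\frac14(1/k_1+Mk_1/2)\ge\sqrt{M/8}$. □

## C Extended Related Work

### C.1 Tracking and step-size adaptation

The noise–lag tradeoff in (3) is classical for linear filters and general adaptive algorithms (Widrow et al., 1976; Benveniste et al., 1990). Cutler et al. (2023) give finite-time bounds for strongly convex objectives. Our formula also accounts for the freedom to follow a drift with different layers.

Using gradient correlations to adjust step sizes goes back to delta-bar-delta and IDBD (Jacobs, 1988; Sutton, 1992). Kushner & Yang (1995) analyze adaptive steps for tracking, and Degris et al. (2024) show that gradient normalization can move rates in the wrong direction. Comparing accumulated displacement with individual steps also underlies step-size control in evolution strategies (Hansen & Ostermeier, 2001). These methods update explicit step-size parameters. In (2), the gates tend to one and the adaptation is stored in the weights.

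### C.2 Symmetry and implicit learning rates

Conservation of the balance is due to Du et al. (2018), and Leroy et al. (2026) relate rescalings to per-edge learning rates. Arora et al. (2019) and Tanaka & Kunin (2021) show that scale symmetry adapts rates to gradient magnitudes. The closest result is that of Ziyin et al. (2024), who derive the motion along symmetry orbits caused by SGD noise and weight decay. It corresponds to the $\gamma=0$ part of (5). The gate term, and its identification with the risk gradient, are the new ingredients here.

Our time scaling follows Katzenberger (1991) and Li et al. (2022). The corrections $\Psi$ and $z$ are perturbed test functions, a standard device in stochastic approximation. Exact rescaling symmetry lets us avoid third derivatives of the loss.

## D Scope and Limitations

The results are asymptotic and local. We send $\eta$ to zero before taking the limits in $\epsilon$ and $\Gamma$, and we give no convergence rates. The learner starts at an optimum, and the analysis stops when the target leaves $\mathcal K$. Whole label permutations are too large to satisfy Assumption 3.2.

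The kernel condition excludes dead and duplicated units. We verify it for one hidden layer and assume it at greater depth. It corresponds to maximal functional dimension, which Grigsby et al. (2023) find numerically in 25–66% of their random depth-four networks and less often in deeper ones.

We do not analyze the global-maximum normalizer, injected noise, or forgetting. Our optimality statements compare against diagonal gains, and the undelayed divergence in Theorem 4.1 holds with weight decay fixed as the gate steepens. We report no experiments.
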